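# Jerk-Limited Optimal Path Parameterization Is Convex up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order optimal path parameterization (OPP2) is convex in the squared path speed. Third-order OPP (OPP3) is not, and its convex approximations have had no a priori bound relative to the global optimum. This paper proves that OPP3 is convex up to a universal constant in the *cubed* path speed. For every path, every number of axes, and prescribed boundary states, we construct an explicit convex set of feasible trajectories. It contains every trajectory that is feasible when the jerk limits alone are divided by $\lambda=(849+312\sqrt2)/392\approx3.2914$. No reference trajectory is needed. For rest-to-rest motion, one convex program therefore approximates the global minimum time within the factor $\lambda^{1/3}<1.488$. On spline paths, a second-order cone program on a sufficiently fine grid attains the factor $3/2$ and is feasible in continuous time. The constant $\lambda$ is sharp for the cubed speed. No pointwise change of the speed variable attains a constant below 3, and none attains a finite constant at order four or higher. The same variable also makes torque limits with viscous friction exactly convex, provided that the actuators can balance gravity and friction at admissible speeds.

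## I. Introduction

Optimal path parameterization (OPP) decides how fast a robot should move along a given geometric path. The second-order problem dates from the 1980s [2], [3]. It is well understood because the squared path speed turns it into a convex program [4].

Jerk limits destroy this convexity. A third-order counterpart of the formulation in [4] should meet four requirements:

1. **Convexity:** It is a single convex program, built without an initial guess.
2. **Feasibility:** Each of its solutions obeys the original limits.
3. **Completeness:** It has a solution whenever the original problem has one with a fixed margin.
4. **Global guarantee:** Its cost is bounded a priori in terms of the global optimum, uniformly over paths.

To our knowledge, no existing formulation meets all four. This paper gives one.

### A. Related Works

*1) Inner approximations.* One approach freezes or linearizes the jerk constraints at a second-order solution [8]. Sequential convex programming (SCP) repeats the linearization [5], [9], [10]. Our starting point is the reachability-augmented dual dynamic programming (RDDP) of Wang, Yan, Hu, and Li [1]. RDDP converges globally on convex OPP. On OPP3 it gives conditional convergence to Karush–Kuhn–Tucker (KKT) points, assuming that the first convexified problem is feasible. Speed-dependent torque limits have also been treated by approximation or SCP [5], [14].

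*2) Relaxations and certificates.* Consolini and Locatelli [11] give a convex relaxation of scalar jerk-limited speed planning and prove that it is exact under additional assumptions. Chen and Ding [12] use its multi-axis version to certify solutions of a discretized problem. Their certificates are very tight in experiments, but they are obtained after solving each instance. Section VI shows that the gap of the multi-axis relaxation is unbounded in the worst case.

*3) Integration and dynamic programming.* Reachability analysis is efficient for OPP2 [7]. Its numerical-integration counterpart for OPP3 remains incomplete [6]. Grid-based dynamic programming [15] is optimal relative to its state grid.

**Table I. Convex approaches to multi-axis OPP3.**

| Method | Convex programs | Reference needed | Feasible output | A priori global bound |
|---|---|---|---|---|
| One linearization [8] | One | Yes | Yes | None |
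| SCP, RDDP [1], [5] | A sequence | Yes | Yes | None for general objectives |
| Relaxation [11], [12] | One | No | If exact | None |
| **This paper** | One | No | Yes | $3.292$ in jerk; $1.488$ in rest-to-rest time |

### B. Key Ideas and Challenges

Joint jerk is linear in $(\dot s^3,\dot s\ddot s,\dddot s)$, a fact that Pham and Pham [6] use pointwise. We take $z=\dot s^3$ as the unknown function. Each joint jerk is then linear in $(z,z',z'')$, apart from one multiple of the convex function $z'^2/z$. One side of each jerk constraint becomes exactly convex. An order-theoretic asymmetry between the two sides appears in [10], [12].

The difficulty is the other side, since $z'^2/z$ has no uniformly accurate linear approximation on the state space. We show that it has one on the states visited by feasible trajectories. Glaeser's inequality [13] bounds the acceleration of an axis that never reverses, but it fails near a reversal. We prove a version that holds between reversals, with a correction determined by the path.

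### C. Contributions and Comparison with Existing Methods

1. **A convex formulation with a global guarantee.** Theorem 1 places an explicit convex set between two OPP3 feasible sets whose jerk limits differ by the factor $\lambda$. Corollary 1 gives the resulting cost bounds.
2. **The limits of convexification.** Theorem 2 shows that $\lambda$ is sharp. Theorem 3 shows that no speed coordinate improves it below 3, and that three is the highest order admitting any constant.
3. **A finite instantiation.** Theorem 4 gives a second-order cone program (SOCP) whose solutions are feasible between grid points as well as at them.

## II. Problem Formulation and Preliminaries

This section states the continuous-time problem and rewrites it in the cubed speed. All proofs are in Appendix B.

### A. Formulation of OPP3

Dots denote derivatives in time $t$, and primes denote derivatives in the path parameter $s$. The space $W^{k,\infty}$ consists of functions whose $(k-1)$-th derivative is Lipschitz.

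Let $\boldsymbol q:[0,s_{\rm f}]\to\mathbb R^n$ be a regular path in $W^{3,\infty}$. A *parameterization* is a function $s\in W^{3,\infty}(0,t_{\rm f})$ running from $0$ to $s_{\rm f}$, with $\dot s>0$ on $(0,t_{\rm f})$ and $t_{\rm f}<\infty$ free. At each end, $(\dot s,\ddot s)$ is prescribed. It either has $\dot s>0$ or equals $(0,0)$, which we call *rest*.

The following constraints are imposed almost everywhere:

$$\dot s\le\bar v(s),\tag{1a}$$

$$\alpha_l(s)\ddot s+\beta_l(s)\dot s^2+f_l(s)\dot s\le b_l(s),\quad l=1,\dots,L,\tag{1b}$$

$$|\dddot q_i|\le j_i,\quad i=1,\dots,n.\tag{1c}$$

Here $\bar v$ is positive and bounded, and $\boldsymbol j=(j_i)$ is a constant positive vector.

**Assumption 1.** For all $l$ and $s$, $b_l(s)\ge\max\{0,f_l(s)\bar v(s)\}$.

*Remark.* Acceleration limits satisfy Assumption 1. Torque limits satisfy it when the actuators can balance gravity and friction at every speed up to $\bar v$; see Appendix A. Points with $q_i'=0$ or $\alpha_l=0$ are allowed. ◇

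### B. Cubed-Speed Profiles

Define the state $(z,y)$ and the control $u$ by

$$z=\dot s^3,\qquad y=z'/3,\qquad u=y'.$$

The chain rule gives

$$\ddot s=yz^{-1/3},\qquad \dddot s=u-\frac{y^2}{z},\qquad t_{\rm f}=T(z):=\int_0^{s_{\rm f}}z^{-1/3}\,ds,\tag{2}$$

$$\dddot q_i=q_i'''z+3q_i''y+q_i'\Big(u-\frac{y^2}{z}\Big).\tag{3}$$

Constraints (1a) and (1b) become

$$z\le\bar v^3,\qquad \alpha_ly+\beta_lz\le b_lz^{1/3}-f_lz^{2/3}.\tag{4}$$

Let $\mathcal Z$ be the set of $z\in W^{2,\infty}(0,s_{\rm f})$ that are positive on $(0,s_{\rm f})$, have $T(z)<\infty$, and take the prescribed values $(z,y)=(\dot s^3,\dot s\ddot s)$ at both ends.

**Lemma 1.** Parameterizations correspond bijectively to elements of $\mathcal Z$, and $\mathcal Z$ is convex. Under Assumption 1, the pairs $(z,y)$ with $z\ge0$ that satisfy (4) at a given $s$ form a convex set containing $(0,0)$.

*Remark.* The term $f_l\dot s$ models viscous friction, which generally makes even OPP2 non-convex in the squared speed [1], [5]. Under Assumption 1, Lemma 1 shows that time-optimal OPP2 with viscous friction is exactly convex in $z$. ◇

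### C. Problem Statement

Let $\mathcal F(\boldsymbol j)\subset\mathcal Z$ be the set of profiles satisfying (1). When $\boldsymbol j$ varies, all other data stay fixed.

**Problem 1.** Given a functional $J$ that is convex on the profiles satisfying (4), find

$$J^\star(\boldsymbol j)=\inf\{J(z):z\in\mathcal F(\boldsymbol j)\}.$$

We set $\inf\varnothing=\infty$, and write $T^\star$ when $J=T$. An important example is the time–energy objective

$$\int_0^{t_{\rm f}}\big(1+w\|\ddot{\boldsymbol q}\|_2^2\big)dt=\int_0^{s_{\rm f}}\Big(z^{-1/3}+w\frac{\|\boldsymbol q''z+\boldsymbol q'y\|_2^2}{z}\Big)ds,\quad w\ge0.\tag{5}$$

It is convex in $z$ and covers both objectives of the random-path benchmarks in [1].

## III. A Convex Program for OPP3 with Global Guarantees

### A. Acceleration Between Two Reversals

Set

$$\gamma=\Big(\frac{24+13\sqrt2}{28}\Big)^2,\qquad \lambda=1+\gamma=\frac{849+312\sqrt2}{392}.$$

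**Lemma 2.** Let $p\in W^{3,\infty}(t_-,t_+)$ satisfy $|\dddot p|\le j$, $\dot p>0$ on $(t_-,t_+)$, and $\dot p(t_\pm)=0$. Put $d_\pm=|p(t)-p(t_\pm)|$. Then, at every interior time $t$,

$$\Big(\ddot p-\frac{\dot p^2}{2d_-}+\frac{\dot p^2}{2d_+}\Big)^2\le\gamma j\,\dot p.\tag{6}$$

The accelerations at $t_\pm$ are unrestricted. Thus position and velocity determine the acceleration up to $\sqrt{\gamma j\dot p}$, however fast the axis reverses.

### B. Construction of the Convex Set

Fix an axis $i$ and a connected component $(s_-,s_+)$ of $\{s\in(0,s_{\rm f}):q_i'(s)\ne0\}$. Let $\sigma_i$ be the sign of $q_i'$ there. Define the *reversal values* by $q_i^\pm=q_i(s_\pm)$, with one exception.

The exception occurs when $s_\pm$ is an end of the path and the prescribed velocity of axis $i$ there is nonzero. In that case, continue the axis motion from its prescribed state with the constant jerk $-\sigma_ij_i/\lambda$. The continuation runs backward from the start, or forward from the end. Let $q_i^\pm$ be the position at which its velocity first vanishes. This position depends only on the problem data.

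On the component, define

$$\rho_i=\frac{q_i''}{q_i'}-\frac{q_i'}2\Big(\frac1{q_i-q_i^-}+\frac1{q_i-q_i^+}\Big).\tag{7}$$

Where $q_i'=0$, put $\sigma_i=1$ and $\rho_i=0$. Let

$$P_i=\sigma_i\big[q_i'''z+3q_i''y+q_i'(u+2\rho_iy+\rho_i^2z)\big],\tag{8a}$$

$$N_i=-\sigma_i\big[q_i'''z+3q_i''y+q_i'u\big]+|q_i'|\frac{y^2}{z}.\tag{8b}$$

The function $P_i$ is linear in $(z,y,u)$, and $N_i$ is convex.

**Definition 1.** The set $\mathcal C(\boldsymbol j)$ consists of all $z\in\mathcal Z$ satisfying (4) and

$$P_i\le j_i,\qquad N_i\le j_i,\qquad i=1,\dots,n,\tag{9}$$

almost everywhere. Let $J_{\rm c}(\boldsymbol j)=\inf\{J(z):z\in\mathcal C(\boldsymbol j)\}$, written $T_{\rm c}$ when $J=T$.

### C. Feasibility and Global Optimality Guarantees

**Theorem 1.** Under Assumption 1, $\mathcal C(\boldsymbol j)$ is convex and

$$\mathcal F(\boldsymbol j/\lambda)\subset\mathcal C(\boldsymbol j)\subset\mathcal F(\boldsymbol j).\tag{10}$$

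The velocity, acceleration, and torque limits and the boundary states are identical in the three sets.

**Corollary 1.** Under Assumption 1, the following hold.

1. For any prescribed boundary states,
$$J_{\rm c}(\lambda\boldsymbol j)\le J^\star(\boldsymbol j)\le J_{\rm c}(\boldsymbol j)\le J^\star(\boldsymbol j/\lambda).$$
2. For rest-to-rest motion and any objective (5), including traversal time,
$$J^\star(\boldsymbol j)\le J_{\rm c}(\boldsymbol j)\le\lambda^{1/3}J^\star(\boldsymbol j),\qquad \lambda^{1/3}<1.488.$$

*Remark.* Theorem 1 is also a completeness statement. If $\mathcal C(\boldsymbol j)$ is empty, then the task is infeasible with jerk limits $\boldsymbol j/\lambda$. This matters in online replanning, where the initial speed is nonzero and feasibility cannot be restored by slowing down uniformly. Evaluating (10) at a fixed $s$ gives the same inclusions for the bidirectional reachable sets. Any feasible descent method started from a solution of the convex program keeps its cost guarantee. ◇

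*Remark.* Any $W^{3,\infty}$ scalar output along the path, such as a Cartesian tool coordinate, can be treated as another axis. A bound on a norm of the jerk vector is covered by using a countable dense set of dual unit vectors as axes. The constant is unchanged. ◇

## IV. Limits of Convexification

### A. Sharpness for the Cubed Speed

**Theorem 2.** For every $\Lambda<\lambda$, there is a two-axis rest-to-rest instance with only kinematic limits such that

$$\operatorname{conv}\mathcal F(\boldsymbol j)\not\subset\mathcal F(\Lambda\boldsymbol j).$$

Hence no choice of convex sets of cubed-speed profiles satisfies (10) on all instances with a smaller constant.

### B. Other Coordinates and Higher Orders

Consider rest-to-rest motion of order $m$ on the line $q(s)=s$, $s\in[0,1]$. Thus $s\in W^{m,\infty}$, and $\dot s,\dots,s^{(m-1)}$ vanish at both ends. Fix positive bounds on $|\dot s|,\dots,|s^{(m)}|$. Let $\mathcal G_\Lambda$ be the set of speed profiles $\nu(s)=\dot s$ that obey these bounds multiplied by $\Lambda$.

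**Definition 2.** A *speed coordinate* is a smooth function $\varphi(s,\nu)$ on $(0,1)\times(0,\infty)$ with $\varphi_\nu>0$. It maps a profile $\nu$ to the function $s\mapsto\varphi(s,\nu(s))$. It is *$\Lambda$-convexifying* if

$$\operatorname{conv}\varphi(\mathcal G_1)\subset\varphi(\mathcal G_\Lambda).$$

**Theorem 3.** The following hold.

1. If $m=3$, every $\Lambda$-convexifying speed coordinate has $\Lambda\ge3$. The squared speed is not $\Lambda$-convexifying for any finite $\Lambda$.
2. If $m\ge4$, no speed coordinate is $\Lambda$-convexifying for any finite $\Lambda$.

The best constant obtainable by a pointwise change of the speed variable is therefore $1$ at order two. It lies in $[3,\lambda]$ at order three and is infinite at every higher order.

## V. A Finite SOCP for Spline Paths

This section treats the time objective.

**Assumption 2.** The motion is rest-to-rest and the path is piecewise polynomial. All $f_l$ vanish and $\inf b_l>0$. The functions $1/\bar v$, $\alpha_l$, $\beta_l$, and $b_l$ are piecewise continuous with finite one-sided limits.

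A grid $0=s_0<\dots<s_N=s_{\rm f}$, $N\ge3$, with lengths $\Delta_k=s_{k+1}-s_k$ is *admissible* if:

- it contains the breakpoints of the data and the ends of the components in Section III-B;
- adjacent lengths differ by a factor of at most two.

Take $u\equiv u_k$ on the $k$-th interval. Then

$$z_{k+1}=z_k+3y_k\Delta_k+\tfrac32u_k\Delta_k^2,\qquad y_{k+1}=y_k+u_k\Delta_k,\tag{11}$$

with $(z_0,y_0)=(z_N,y_N)=(0,0)$. On this interval, $(z,y)$ is a quadratic Bézier curve with control points

$$(z_k,y_k),\quad\big(z_k+\tfrac32y_k\Delta_k,\ y_k+\tfrac12u_k\Delta_k\big),\quad(z_{k+1},y_{k+1}).$$

Denote them by $(z_{k,r},y_{k,r})$, $r=0,1,2$. Each constraint in (4) and (9) can be written as

$$c_1z+c_2y+c_3u+c_4y^2/z-c_5z^{1/3}\le c_0,\tag{12}$$

where $c_0$ is constant, $c_1,\dots,c_5$ depend on $s$, and $c_4,c_5\ge0$.

The finite program consists of (11) and the following.

1. **Interior intervals.** Take the smallest closed box containing the values of $(c_1,\dots,c_5)$ on the open interval. Impose (12) for every vertex of this box at all three control points, with $z_{k,r}>0$.
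2. **End intervals.** On the first interval, $z=z_1(s/s_1)^2$. Impose (4) and (9) on the whole interval, which amounts to one upper bound on $z_1$. Treat the last interval symmetrically.
3. **Objective.** Minimize
$$3\Delta_0z_1^{-1/3}+\sum_{k=1}^{N-2}\frac{\Delta_k}3\sum_{r=0}^2z_{k,r}^{-1/3}+3\Delta_{N-1}z_{N-1}^{-1/3}.\tag{13}$$

The functions $y^2/z$, $-z^{1/3}$, and $z^{-1/3}$ have second-order cone representations [16]. The program is therefore a banded SOCP of size $O((n+L)N)$. It has two states and one control per stage, which is the structure of the convex problems in [1].

**Theorem 4.** Under Assumption 2, every feasible point of this SOCP defines a profile in $\mathcal F(\boldsymbol j)$ whose traversal time is at most (13). Along admissible grids with $\max_k\Delta_k\to0$, the optimal values converge to $T_{\rm c}(\boldsymbol j)$. In particular, they are below $\frac32T^\star(\boldsymbol j)$ on all sufficiently fine admissible grids.

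The required fineness may depend on the instance.

## VI. Analytical Case Studies

### A. A Straight Segment

The loss can be much smaller than the worst-case bound. Let $q(s)=s$ on $[0,2]$, with jerk limit $1$ and the other limits inactive. The optimal S-curve applies jerks $1,-1,1$ for durations $1,2,1$.

In the first phase, the left side of (6) divided by $\dot p$ equals

$$2\Big(\frac14+\frac{3t^3}{4(12-t^3)}\Big)^2\le\frac{49}{242}.$$

The last phase is symmetric. In the first half of the middle phase, $d_-\le d_+$ and $0\le\ddot p\le\sqrt{2\dot p}$. Together with the lower bound in the proof of Lemma 2, this bounds the same quotient by $2$. Identity (15) below then gives $P_1\le291/242$ throughout. Dividing the profile by $291/242$ shows that $T_{\rm c}<1.064\,T^\star$.

### B. Worst Cases of Existing Convexifications

Write $x=\dot s^2/2$. In continuous time, the relaxation of [11], [12] minimizes

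$$\int_0^{t_{\rm f}}\max\Big\{1,\max_i|\dddot q_i|/j_i\Big\}dt\tag{14}$$

subject to (1a) and (1b).

Call a method a *feasible descent method* if each iterate is joined to the next by a segment of feasible $x$-profiles whose costs do not exceed that of the earlier iterate. SCP with inner convex approximations and a convex objective has this property.

**Proposition 1.** Each of the following ratios is unbounded over rest-to-rest instances with kinematic limits:

1. the optimal time after one linearization at the OPP2 solution, divided by $T^\star$;
2. $T^\star$ divided by the infimum of (14), on two-axis cubic splines;
3. the limiting cost of any feasible descent method from a suitable feasible start, divided by $J^\star$, for an objective that is convex in both $x$ and $z$.

## VII. Conclusion

In the cubed speed, the non-convexity of jerk-limited OPP costs at most a factor $\lambda\approx3.2914$ in the jerk limits, independently of the path and the number of axes. This yields a reference-free convex program with exact feasibility and an a priori global bound. The constant is sharp in this variable, and no pointwise speed coordinate gives a finite constant at higher orders.

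The results are analytical, and no numerical comparison is claimed. Sharpness concerns the inclusion (10); the time ratio $\lambda^{1/3}$ may be improvable. Torque-rate limits are not covered.

## Appendix A. Applicability of the Formulation

Along the path, rigid-body dynamics with friction give

$$\tau_i=\alpha_i\ddot s+\beta_i\dot s^2+f_i\dot s+g_i,$$

where $g_i(s)$ collects gravity and Coulomb friction [1, Appendix A]. Both sides of $\tau_i^-\le\tau_i\le\tau_i^+$ have the form (1b). For these constraints, Assumption 1 says that $g_i+f_i\nu\in[\tau_i^-,\tau_i^+]$ whenever $0\le\nu\le\bar v$.

Next consider the thermal objective $\int(1+\sum_iw_i\tau_i^2)\,dt$ with $w_i\ge0$. Its integrand in $s$ is $z^{-1/3}+\sum_iw_ih_i^2/z$, where

$$h_i=\alpha_iy+\beta_iz+f_iz^{2/3}+g_iz^{1/3}.$$

Its second derivative in the direction $(\delta z,\delta y)$ is

$$\frac49z^{-7/3}\Big[1-\sum_iw_i\tau_i(g_i+f_i\dot s)\Big]\delta z^2+\frac2z\sum_iw_i\Big(\delta h_i-\frac{h_i}z\delta z\Big)^2,$$

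where $\delta h_i$ is the directional derivative of $h_i$. This objective therefore belongs to Problem 1 whenever the bracket is nonnegative on the set (4). The condition always holds without gravity and friction. It can fail for large thermal weights under gravity.

## Appendix B. Proofs of Theorems and Propositions

### Proof of Lemma 1

Where the speed is positive, (2) gives the correspondence and the equivalence of the two regularity conditions. It remains to treat a rest end, say the start.

We use Glaeser's argument. Let $g\ge0$ on $[0,\delta)$ satisfy $g(0)=g'(0)=0$ and $|g''|\le M$, with $M>0$. Extend $g$ by zero to the left. For $r<\delta/2$, the point $r-g'(r)/M$ lies in the extended domain, since $|g'(r)|\le Mr$. Taylor's formula gives

$$0\le g\big(r-g'(r)/M\big)\le g(r)-\frac{g'(r)^2}{2M}.$$

Given a parameterization, apply this to $g=\dot s$ as a function of time. Then $y^2/z=\ddot s^2/\dot s$ is bounded near the end, so $u$ is bounded by (2).

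Given $z\in\mathcal Z$, apply it to $g=z$. Again $y^2/z$ is bounded. Hence $\dddot s$ is bounded and $\ddot s^2=(y^2/z)z^{1/3}\to0$ at the end. This proves the correspondence.

The set $\mathcal Z$ is convex because $T$ is convex and the boundary conditions are affine. Finally,

$$\frac{d^2}{dz^2}\big(b_lz^{1/3}-f_lz^{2/3}\big)=-\frac29z^{-5/3}\big(b_l-f_lz^{1/3}\big)\le0$$

on $(0,\bar v^3]$, by Assumption 1. So (4) defines a convex set, which contains $(0,0)$. ∎

### Proof of Lemma 2

Shift the time under consideration to $0$. Inequality (6) is invariant under changes of the units of time and length, so assume $j=1$ and $\dot p(0)=1$. Put

$$a=\ddot p(0),\qquad e_\pm=\frac1{2d_\pm},\qquad D=a-e_-+e_+.$$

We must show $|D|\le\sqrt\gamma=1.513\ldots$. Replacing $p(t)$ by $-p(-t)$ changes the signs of $a$ and $D$, so assume $a\ge0$. On $[t_-,t_+]$,

$$1+at-t^2/2\le\dot p(t)\le1+at+t^2/2.$$

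The lower parabola has roots $-\tau$ and $\theta$, where

$$\tau=\sqrt{a^2+2}-a\le\sqrt2,\qquad\theta=\sqrt{a^2+2}+a.$$

These satisfy $a=1/\tau-\tau/2=\theta/2-1/\theta$. Since $\dot p(t_\pm)=0$, we have $t_-\le-\tau$ and $t_+\ge\theta$. Integrating the lower parabola gives

$$d_-\ge\frac\tau2+\frac{\tau^3}{12},\qquad d_+\ge\frac\theta2+\frac{\theta^3}{12}.$$

*Lower bound.* Since $e_-\le1/\tau$, we get $D\ge-\tau/2\ge-1/\sqrt2$.

*Upper bound for $a\le\sqrt2$.* Here $\theta\le2+\sqrt2$, and

$$D\le a+e_+\le\frac\theta2-\frac1\theta+\frac6{\theta(6+\theta^2)}=\frac\theta2-\frac\theta{6+\theta^2}.$$

The last expression has derivative at least $1/2-1/6>0$. Its value at $\theta=2+\sqrt2$ is

$$\frac{2+\sqrt2}2-\frac{4+\sqrt2}{28}=\sqrt\gamma.$$

*Upper bound for $a>\sqrt2$.* The upper parabola changes sign at $-t_0$, where $t_0=a-\sqrt{a^2-2}<\sqrt2$ and $a=1/t_0+t_0/2$. Since $\dot p\ge0$, we have $t_-\ge-t_0$.

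On $[-t_0,0]$ this parabola is convex and rises from $0$ to $1$, so $d_-\le t_0/2$. Hence $a-e_-\le t_0/2$. Also $e_+\le1/\theta<1/(2+\sqrt2)$. Therefore

$$D<\frac1{\sqrt2}+\frac1{2+\sqrt2}=1.\qquad∎$$

### Proof of Theorem 1

Convexity follows from Lemma 1 and the convexity of $P_i$ and $N_i$. By (3) and (8),

$$N_i=-\sigma_i\dddot q_i,\qquad P_i=\sigma_i\dddot q_i+R_i,\qquad R_i:=|q_i'|\frac{(y+\rho_iz)^2}{z}\ge0.\tag{15}$$

Thus (9) implies $|\dddot q_i|\le j_i$, which is the second inclusion.

For the first inclusion, let $z\in\mathcal F(\boldsymbol j/\lambda)$. Where $q_i'=0$, we have $R_i=0$. On a component $(s_-,s_+)$, put $p(t)=\sigma_iq_i(s(t))$, extended by the constant-jerk continuations of Section III-B where they apply. This function satisfies the hypotheses of Lemma 2 with $j=j_i/\lambda$ and $d_\pm=|q_i-q_i^\pm|$.

Using $\dot p=|q_i'|\dot s$, $\ddot p=\sigma_i(q_i'\ddot s+q_i''\dot s^2)$, and (7), we find

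$$\ddot p-\frac{\dot p^2}{2d_-}+\frac{\dot p^2}{2d_+}=|q_i'|(\ddot s+\rho_i\dot s^2)=|q_i'|\frac{y+\rho_iz}{\dot s}.$$

The square of this quantity, divided by $\dot p$, is $R_i$. Lemma 2 gives $R_i\le\gamma j_i/\lambda$. By (15),

$$P_i\le(1+\gamma)j_i/\lambda=j_i,\qquad N_i\le j_i/\lambda\le j_i.$$

Hence $z\in\mathcal C(\boldsymbol j)$. ∎

### Proof of Corollary 1

Part 1 follows from (10) applied to $\boldsymbol j$ and to $\lambda\boldsymbol j$.

Part 2 uses uniform time scaling [17]. Let $z\in\mathcal F(\boldsymbol j)$ be rest-to-rest. The profile $z/\lambda$ has the same boundary values, and it satisfies (4) by Lemma 1. Expression (3) is homogeneous of degree one, so $z/\lambda\in\mathcal F(\boldsymbol j/\lambda)\subset\mathcal C(\boldsymbol j)$. The two terms of (5) are multiplied by $\lambda^{1/3}$ and $\lambda^{-1}$, respectively. Thus $J(z/\lambda)\le\lambda^{1/3}J(z)$. ∎

### Proof of Theorem 2

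Take $\boldsymbol q(s)=(-s^2,s)$ on $[-S,S]$ and $j_1=1$. Write $p=q_1$. Motion with constant $\dot s$ has $\dddot p=0$. We mix a slow profile with a fast one.

*The slow profile.* Fix $a\in(1,\sqrt2)$, and put $\theta=a+\sqrt{a^2+2}$ and $d=\theta/2+\theta^3/12>1$. At $t=0$, set $(p,\dot p,\ddot p)=(-d,1,a)$. Use jerk $+1$ for $t<0$ and jerk $-1$ for $0<t<\theta+\eta$, with $\eta>0$ small.

Then $\dot p>0$ before $\theta$, while $p(\theta)=\dot p(\theta)=0$ and $\ddot p(\theta)<0$. Hence $s=\operatorname{sgn}(t-\theta)\sqrt{-p}$ is smooth near $\theta$ and has $\dot s>0$.

To join this motion to constant speeds, consider

$$E=\dot p^2-2p\ddot p=-4s^3\ddot s,\qquad \dot E=2|p|\dddot p.$$

We have $E(-a)>0$ and $E(-2a)\le1-2ad<0$. So $\ddot s=0$ at some time in $(-2a,-a)$. Keep $\dot s$ constant before that time.

After $\theta+\eta$, use jerk $+1$. Since $E(\theta)=0$ and $|p|$ increases on $[\theta,\theta+2\eta]$, the function $E$ returns to zero before $\theta+2\eta$. Keep $\dot s$ constant afterward. This defines a positive profile $z_A$ on $\mathbb R$ that is constant on two half-lines and has $|\dddot p|\le1$.

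*Boundary conditions.* Let $z_B\equiv V^3$ with $V>1$. Fix a rest-to-rest profile $\omega$ on $[-1,1]$ that equals $1$ on $[-1/2,1/2]$. Multiply both $z_A$ and $z_B$ by $\omega(s/S)$.

By (3), a profile $c\,\omega(s/S)$ has $\dddot p=O(c/S)$. For large $S$, both modified profiles are therefore rest-to-rest and obey $|\dddot p|\le1$. Choose $j_2$ and the velocity and acceleration limits large enough that both are feasible.

*The mixture.* Let $z=(1-1/V)z_A+z_B/V$. On the stretch that $z_A$ covers during $t\in(-a,0)$, we have $z\ge V^2$. By (3), the jerk of the first axis under $z$ converges uniformly there, as $V\to\infty$, to

$$1+q_1'\frac{y_A^2}{z_A}=1+\frac1{\dot p}\Big(\ddot p+\frac{\dot p^2}{2|p|}\Big)^2.$$

The right side refers to the slow motion. As $t\uparrow0$, it tends to $1+(a+1/(2d))^2$. This tends to $\lambda$ as $a\uparrow\sqrt2$, by the computation in Lemma 2. For suitable $a$, $V$, and $S$, the jerk of $z$ thus exceeds $\Lambda$ on an interval. ∎

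### Proof of Theorem 3

Let $m\ge3$ and $k=m-1$, and suppose that $\varphi$ is $\Lambda$-convexifying. Write $w(s)=\varphi(s,\nu(s))$. All quantities are evaluated at $s=1/2$, and we suppress this argument. Put

$$\kappa(\nu)=\nu\varphi_{\nu\nu}/\varphi_\nu.$$

*Test trajectories.* Choose a rest-to-rest motion $s_*(t)$ that obeys all bounds with a margin and has exactly one interior stop, with

$$s_*(t)=\tfrac12+j_0t^3/6\quad\text{near }t=0,\qquad j_0>0.$$

For $m=3$, two consecutive S-curves give such a motion for any $j_0$ below the jerk bound. For $m\ge4$, slow down any smooth motion of this form.

Let $\chi$ be a smooth cutoff that equals $1$ near $0$ and is supported where the cubic formula holds. Consider

$$s(t)=s_*(t)+\chi(t)\big(\nu t+at^2/2+ht^r/r!\big),\qquad 3\le r\le m.\tag{16}$$

Fix $\varepsilon\in(0,1)$. For all sufficiently small $\nu>0$ and $|h|$, and all $a$ with $a^2\le2(1-\varepsilon)j_0\nu$, this motion has positive interior speed and obeys the bounds. The permitted size of $h$ is independent of $\nu$.

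These profiles are smooth near $s=1/2$. By the implicit function theorem, so are the profiles obtained by mixing their $w$-coordinates. The bounds defining $\mathcal G_\Lambda$ therefore hold for the mixtures at $s=1/2$ itself.

*Step 1: growth of $\varphi_\nu$.* Since $d/dt=\nu\,d/ds$,

$$w^{(k)}=\frac{\varphi_\nu}{\nu^k}s^{(m)}+\text{a function of }(\dot s,\dots,s^{(m-1)}).\tag{17}$$

The analogous formulas at lower orders show that $(w,\dots,w^{(k-1)})$ and $(\dot s,\dots,s^{(m-1)})$ determine each other.

Fix a test trajectory with speed $\nu_0$, and fix $\nu_1\in(0,\nu_0)$. For $\nu<\nu_1$, take two trajectories (16) with $a=0$ and $r=m$. One has $h=0$, and the other has a fixed small $h>0$. Mix each with the fixed trajectory, giving it the weight

$$\vartheta=\frac{\varphi(\nu_0)-\varphi(\nu_1)}{\varphi(\nu_0)-\varphi(\nu)}.$$

Both mixtures have speed $\nu_1$ and the same $w,\dots,w^{(k-1)}$. By (17), their values of $s^{(m)}$ differ by

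$$\vartheta h\,\frac{\varphi_\nu(\nu)}{\nu^k}\,\frac{\nu_1^k}{\varphi_\nu(\nu_1)}.$$

This difference is bounded, so for some constant $K$,

$$\frac{\varphi_\nu(\nu)}{\varphi(\nu_0)-\varphi(\nu)}\le K\nu^k.$$

Integration over $[\nu,\nu_1]$ shows that $\varphi(\nu_0)-\varphi(\nu)$ stays bounded as $\nu\downarrow0$. Hence $\varphi_\nu=O(\nu^k)$. This excludes the squared speed.

If $\kappa\le\kappa_0<k$ held near $0$, integration would give $\varphi_\nu\ge c\nu^{\kappa_0}$ with $c>0$, a contradiction. Therefore

$$\limsup_{\nu\downarrow0}\kappa(\nu)\ge k.\tag{18}$$

From now on, let $a=\sqrt{2(1-\varepsilon)j_0\nu}$.

*Step 2: order three.* Direct differentiation gives

$$w'=\varphi_s+\varphi_\nu\frac{\ddot s}\nu,\qquad w''=\varphi_{ss}+2\varphi_{s\nu}\frac{\ddot s}\nu+\frac{\varphi_\nu}{\nu^2}\Big(\dddot s+(\kappa-1)\frac{\ddot s^2}\nu\Big).$$

Take the midpoint of the two test profiles with accelerations $\pm a$ and $h=0$. It has speed $\nu$, acceleration $0$, and jerk $j_0+(\kappa-1)a^2/\nu$. By (18), the upper limit of this jerk is at least $(3-2\varepsilon)j_0$. Let $\varepsilon\downarrow0$ and let $j_0$ increase to the jerk bound. This gives $\Lambda\ge3$.

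*Step 3: higher orders.* For $k\ge3$, induction gives

$$s^{(m)}=\nu^k\nu^{(k)}+C_k\nu^{k-1}\nu'\nu^{(k-1)}+\cdots,$$

$$w^{(k)}=\varphi_\nu\nu^{(k)}+k(\varphi_{\nu\nu}\nu'+\varphi_{s\nu})\nu^{(k-1)}+\cdots.$$

The omitted terms involve only derivatives of $\nu$ of order at most $k-2$. The constants satisfy $C_3=4$ and $C_{k+1}=C_k+k$, so $C_k=1+k(k-1)/2<k^2$. Consequently, (17) is affine in $s^{(m-1)}$, with coefficient

$$\frac{\varphi_\nu}{\nu^k}(k\kappa-C_k)\frac{\ddot s}\nu+\frac{k\varphi_{s\nu}}{\nu^{k-1}}.$$

Use (16) with $r=m-1$ and accelerations $\pm a$. Form two midpoints. In the first, only the trajectory with $+a$ carries a fixed small $h>0$. In the second, only the trajectory with $-a$ carries it.

Both midpoints have speed $\nu$ and the same $w,\dots,w^{(k-1)}$. Their values of $s^{(m)}$ differ by

$$(k\kappa-C_k)\,ah/\nu.$$

By (18) and $a/\nu\to\infty$, this is unbounded as $\nu\downarrow0$. No finite $\Lambda$ is possible. ∎

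### Proof of Theorem 4

*Feasibility.* The left side of (12) is linear in its coefficients and convex in $(z,y,u)$. A Bézier curve lies in the convex hull of its control points. Hence (12) holds throughout every interior interval. It holds on the end intervals by construction.

Each quadratic Bernstein polynomial has mean $1/3$. Jensen's inequality therefore bounds the time on each interior interval by its term in (13). The two end terms are exact. So the profile lies in $\mathcal C(\boldsymbol j)\subset\mathcal F(\boldsymbol j)$, and the optimal value of the SOCP is at least $T_{\rm c}$.

*Coefficients.* Let $s_*$ be an end of a component. On that side of $s_*$, write $q_i-q_i(s_*)=(s-s_*)^rg(s)$, where $g$ is a polynomial with $g(s_*)\ne0$. By (7),

$$\rho_i=\frac{r/2-1}{s-s_*}+\text{an analytic function}.$$

For $r\ge2$, both $q_i'\rho_i$ and $q_i'\rho_i^2$ have finite one-sided limits. The case $r=1$ occurs only at the ends of the path. All coefficients are thus piecewise continuous with finite limits away from those ends. Near $s=0$, we have $q_i'\rho_i=O(1/s)$ and $q_i'\rho_i^2=O(1/s^2)$. The other end is symmetric, here and below.

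Let $G(z)$ be the essential supremum over $s$, $i$, and $l$ of

$$\frac z{\bar v^3},\qquad\frac{(\alpha_ly+\beta_lz)_+^{3/2}}{b_l^{3/2}z^{1/2}},\qquad\frac{P_i}{j_i},\qquad\frac{N_i}{j_i}.$$

These expressions are set to zero where $z=y=u=0$. The functional $G$ is convex and positively homogeneous. Constraints (4) and (9) are equivalent to $G(z)\le1$. Homogeneity also shows that the constraints on an end interval reduce to one linear bound.

*Step 1: a strictly feasible profile with quadratic ends.* Fix a smooth profile $z^\circ$ that is positive inside, equals $s^2$ near $0$, and equals $(s_{\rm f}-s)^2$ near $s_{\rm f}$. The coefficient bounds give $K:=G(z^\circ)<\infty$. In particular, $T_{\rm c}<\infty$.

Take $z\in\mathcal C(\boldsymbol j)$ and a small $\varepsilon>0$. Near $0$, we have $z=O(s^2)$, $y=O(s)$, and $y^2/z=O(1)$.

Choose a smooth $\eta$ that rises from $0$ on $[0,\delta^2]$ to $1$ at $\delta$, and falls symmetrically at the other end. Taking a fixed smooth step function of $\log(s/\delta^2)/\log(1/\delta)$ gives

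$$s|\eta'|+s^2|\eta''|=O\big(1/\log(1/\delta)\big)\quad\text{on }[0,\delta].$$

With $\chi=\eta^2$ and $\hat z=\chi z$,

$$\hat y=\chi y+\tfrac13\chi'z,\qquad\hat u=\chi u+2\chi'y+\tfrac13\chi''z,$$

$$\hat y^2/\hat z=\chi y^2/z+\tfrac23\chi'y+\tfrac49\eta'^2z.$$

Hence $P_i(\hat z)=\chi P_i(z)+o(1)$ and $N_i(\hat z)=\chi N_i(z)+o(1)$, uniformly as $\delta\downarrow0$. The first two expressions in $G$ are $O(\hat z^{1/4})$ on $[0,\delta]$. Thus $G(\hat z)\le1+o(1)$.

For small $\delta$, the profile $\tilde z=(1-3\varepsilon)\hat z+\varepsilon z^\circ/K$ therefore satisfies

$$G(\tilde z)\le1-\varepsilon,\qquad T(\tilde z)\le(1-3\varepsilon)^{-1/3}T(z)+\varepsilon.\tag{19}$$

The time bound holds because the two cutoff regions contribute $O((K\delta/\varepsilon)^{1/3})$. On $[0,\delta^2]$, we have $\tilde z=\varepsilon s^2/K$.

*Step 2: spline approximation.* Let $\Delta=\max_k\Delta_k$. Set $u_k$ to the mean of $\tilde u$ on the $k$-th interval and integrate (11). Then $y_k=\tilde y(s_k)$. The error in $z$ is $O(\Delta)$. It vanishes near $0$ and equals a constant $e=O(\Delta)$ near $s_{\rm f}$.

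Subtract $e$ times a $C^1$ quadratic spline that rises from $0$ to $1$, with knots at the grid points nearest $s_{\rm f}/3$, $s_{\rm f}/2$, and $2s_{\rm f}/3$. This changes each $u_k$ by $O(\Delta)$. For small $\Delta$, the resulting spline equals $\tilde z$ within distance $\delta^2/2$ of both ends. Its control points approximate $(\tilde z,\tilde y)$ uniformly.

*Step 3: the discrete constraints.* The end-interval constraints hold by (19).

Consider another interval within $[0,\delta^2/2]$. Admissibility gives $s_{k+1}\le3s_k$. With $c=\varepsilon/K$, its control points satisfy

$$cs_k^2\le z_{k,r}\le9cs_k^2,\qquad|y_{k,r}|\le2cs_k,\qquad u_k=2c/3.$$

By the coefficient bounds, the jerk and speed expressions at all box vertices are $O(c)$, with constants depending only on the data. In the second-order constraints, the linear part is $O(cs_k)$, while $b_lz^{1/3}\ge(\inf b_l)c^{1/3}s_k^{2/3}$. All these constraints hold when $\varepsilon$ is small.

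On the remaining intervals, $\tilde z$ is bounded away from zero, and the diameters of the coefficient boxes tend uniformly to zero. Expression (12) is affine in $u$, and $\tilde u$ is bounded. Its value at any control point and box vertex therefore differs by $o(1)$ from its mean along $\tilde z$ over the interval. The margin in (19) gives feasibility for small $\Delta$.

Finally, (13) converges to $T(\tilde z)$ by dominated convergence. Near $0$, the bound $s_{k+1}\le3s_k$ provides a majorant proportional to $s^{-2/3}$. Letting $\varepsilon\downarrow0$ and taking the infimum over $z$ proves convergence to $T_{\rm c}$. The last claim follows from Corollary 1, since $0<T^\star<\infty$. ∎

### Proof of Proposition 1

*Part 1.* Take $q=s$ on $[0,1]$, jerk limit $1$, acceleration limit $A$, and an inactive speed limit. The OPP2 solution is $\bar x=A\min\{s,1-s\}$. Linearizing the right side of $|x''|\le(2x)^{-1/2}$ at $\bar x$ gives

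$$|x''|\le(2\bar x)^{-1/2}\Big(\frac32-\frac x{2\bar x}\Big)\le\frac32(2\bar x)^{-1/2}.$$

The last expression has integral $3/\sqrt A$. Since $x(0)=x'(0)=0$, we get $x\le3/\sqrt A$. The traversal time tends to infinity with $A$, while $T^\star$ stays bounded. The same estimate applies when the right side is frozen at $\bar x$.

*Part 2.* Set all limits to $1$, and let $q_1=s$ on $[0,1]$. Let $q_2$ and its first two derivatives vanish at $0$. Put $q_2'''=H$ on $K$ intervals of length $H^{-2}$ starting at $k/(K+1)$, $k=1,\dots,K$, and put $q_2'''=0$ elsewhere. Then $|q_2'|$, $|q_2''|$, and $\int|q_2'''|\,ds$ are at most $K/H$.

Fix a motion of duration $T_0$ that is feasible for the first axis. For fixed $K$ and $H\to\infty$, it satisfies (1a) and (1b), and its cost (14) tends to $T_0$.

Every feasible motion, however, has $H\dot s^3\le1+4K/H$ on the $K$ intervals. Since $|\dddot s|\le1$, the time $\tau$ between the starts of consecutive intervals satisfies

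$$\frac1{K+1}\le O(H^{-1/3})\,\tau+\frac{\tau^3}{12}.$$

For large $H$, this gives $T^\star\ge(K-1)(K+1)^{-1/3}$. Now let $K\to\infty$.

*Part 3.* Take $q=s$ on $[-S,S]$, jerk limit $1$, and

$$J=\frac1{\dot s|_{s=-2/3}}+\frac1{\dot s|_{s=2/3}}.$$

As $S$ and the other limits grow, $J^\star\to0$.

For a feasible motion, let $\delta$ be the minimum speed on $I=[-2/3,2/3]$, and suppose $\delta\le1/2$. If the minimum is attained at an end of $I$, then $J>2$. Otherwise $\ddot s=0$ at an interior minimizer.

At a later point of $I$ with $\ddot s=a>0$, the preceding $a$ units of time are spent in $I$, and the speed gains at least $a^2/2$ during them. Hence $a^2\le2(\dot s-\delta)$. Integrating $d\dot s/ds\le\sqrt{2(\dot s-\delta)}/\dot s$ shows that reaching the speed $\delta+r^2/2$, $r\ge0$, requires a distance

$$d\ge\delta r+r^3/6.$$

The same holds backward in time.

The nearer end of $I$ has $d\le2/3$. Its speed is thus at most $1/2+2^{1/3}<2$, so $J\ge1/2$. If $\delta=1/2$, each end satisfies

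$$\frac1{\dot s}+d-\frac53\ge\frac{(r-1)^2(r^3+2r^2+7r+2)}{6(1+r^2)}\ge0.$$

The two distances sum to $4/3$, so $J\ge2$ in this case.

Start from a feasible motion with $s=\delta t+t^3/6$ on $I$ and $\delta$ small. Its cost is close to $2^{2/3}<2$. The minimum speed on $I$ varies continuously along segments of profiles. A feasible descent method therefore never reaches $\delta=1/2$, and all its iterates have cost at least $1/2$. ∎

## References

[1] Y. Wang, J. Yan, C. Hu, and Z. Li, "Reachability-augmented dual dynamic programming for optimal path parameterization," arXiv:2605.19089, 2026.

[2] J. E. Bobrow, S. Dubowsky, and J. S. Gibson, "Time-optimal control of robotic manipulators along specified paths," *Int. J. Robot. Res.*, vol. 4, no. 3, pp. 3–17, 1985.

[3] K. Shin and N. McKay, "Minimum-time control of robotic manipulators with geometric path constraints," *IEEE Trans. Autom. Control*, vol. 30, no. 6, pp. 531–541, 1985.

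[4] D. Verscheure, B. Demeulenaere, J. Swevers, J. De Schutter, and M. Diehl, "Time-optimal path tracking for robots: A convex optimization approach," *IEEE Trans. Autom. Control*, vol. 54, no. 10, pp. 2318–2327, 2009.

[5] F. Debrouwere et al., "Time-optimal path following for robots with convex-concave constraints using sequential convex programming," *IEEE Trans. Robot.*, vol. 29, no. 6, pp. 1485–1495, 2013.

[6] H. Pham and Q.-C. Pham, "On the structure of the time-optimal path parameterization problem with third-order constraints," in *Proc. IEEE ICRA*, 2017, pp. 679–686.

[7] H. Pham and Q.-C. Pham, "A new approach to time-optimal path parameterization based on reachability analysis," *IEEE Trans. Robot.*, vol. 34, no. 3, pp. 645–659, 2018.

[8] Q. Zhang, S. Li, and X. Gao, "Practical smooth minimum time trajectory planning for path following robotic manipulators," in *Proc. Amer. Control Conf.*, 2013, pp. 2778–2783.

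[9] J. Lee, A. Bylard, R. Sun, and L. Sentis, "On the performance of jerk-constrained time-optimal trajectory planning for industrial manipulators," arXiv:2404.07889, 2024.

[10] L. Consolini, M. Locatelli, and A. Minari, "A sequential algorithm for jerk limited speed planning," *IEEE Trans. Autom. Sci. Eng.*, doi:10.1109/TASE.2021.3111758.

[11] L. Consolini and M. Locatelli, "Is time-optimal speed planning under jerk constraints a convex problem?" *Automatica*, vol. 169, art. 111864, 2024.

[12] Y. Chen and Y. Ding, "Fast jerk-limited time-optimal path parameterization with global optimality certificates," arXiv:2612.21150, 2026.

[13] G. Glaeser, "Racine carrée d'une fonction différentiable," *Ann. Inst. Fourier*, vol. 13, no. 2, pp. 203–210, 1963.

[14] T. Ardeshiri, M. Norrlöf, J. Löfberg, and A. Hansson, "Convex optimization approach for time-optimal path tracking of robots with speed dependent constraints," in *Proc. IFAC World Congress*, 2011, pp. 14648–14653.

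[15] K. Shin and N. McKay, "A dynamic programming approach to trajectory planning of robotic manipulators," *IEEE Trans. Autom. Control*, vol. 31, no. 6, pp. 491–500, 1986.

[16] M. S. Lobo, L. Vandenberghe, S. Boyd, and H. Lebret, "Applications of second-order cone programming," *Linear Algebra Appl.*, vol. 284, pp. 193–228, 1998.

[17] J. M. Hollerbach, "Dynamic scaling of manipulator trajectories," *J. Dyn. Syst. Meas. Control*, vol. 106, no. 1, pp. 102–106, 1984.
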